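\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eBox}{$\hfill\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\,\mathrm{d}t}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newtheorem{theorem}[defn]{Theorem}

\begin{document}

\title{A Short Proof of a Corrected Velocity Turnpike Theorem for the Double Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The velocity turnpike theorem of Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum, and Worthmann concerns the double integrator with stage cost $\frac12(v^2+u^2)$ and fixed endpoints in a bounded set. It asserts that velocity, control, and adjoints are of order $1/T$, except within a margin at either end of the horizon $[0,T]$. We give a proof that rests on one integration by parts and on the limit of one $3\times3$ matrix. Existence and uniqueness come out of the same argument. The original statement needs a correction: its margin, which is independent of $T$, is valid if and only if the boundary velocities vanish. For arbitrary bounded data we prove the theorem with the margin $\max\{1,\ln T\}$. This margin is optimal up to an additive constant as soon as one boundary velocity is non-zero.
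\end{abstract}

\section{Introduction}

A mechanical system that is invariant under translations may cruise at constant velocity. Such motions are instances of the trim primitives used for motion planning in \cite{FDF05}. Whether optimal solutions follow them over long horizons is a question of turnpike theory, which originates in economics \cite{DSS58}; see \cite{TZ25} for a survey.

Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum, and Worthmann connected the two subjects through the notion of a velocity turnpike \cite{FFOW19,FFOW20}. The only theorem of the second paper, \cite[Theorem~12]{FFOW20}, treats an Optimal Control Problem (OCP) for the double integrator with fixed endpoints.\footnote{Numbers of statements and equations refer to the arXiv versions of the cited works.} It states that the optimal solution exists and is unique, and that for bounded boundary data the velocity, the control, and the adjoints are bounded by $C/T$ on $[\bar\nu,T-\bar\nu]$. The argument given there applies Pontryagin's Maximum Principle (PMP), exponentiates a $4\times4$ matrix, solves for the initial adjoints, and estimates quotients of hyperbolic functions by power series. Several of these steps are taken from \cite{FFOW19}.

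More general results have appeared since. Pighin and Sakamoto \cite[Proposition~5]{PS20} cover a class of linear-quadratic problems by Riccati theory, and Tr\'elat \cite{Tre23} covers a class of nonlinear problems. The shortest earlier treatment of the double integrator that we know is Tr\'elat's motivating example \cite[Section~1.2.2]{Tre23}, which gives a bound of the form $C(1/T+e^{-t}+e^{t-T})$. It takes an optimal solution as given, applies the PMP, and diagonalizes the hyperbolic part of the extremal system. That part is estimated in terms of the unknown position multiplier. The estimate is then integrated to bound the multiplier by absorption, and the result is substituted back.

The present paper replaces these steps by a single observation. The functions
\[
e^{-t},\qquad e^{t-T},\qquad 1/T
\]
span a space of optimal velocities, and their boundary data form an invertible matrix that becomes unit triangular as $T\to\infty$. Hence bounded data give bounded coefficients, and this is the turnpike estimate. No existence theorem or necessary optimality condition is invoked, and no coefficient has to be computed.

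The ingredients have precedents. Verifying optimality by expanding a quadratic cost is classical, and the splitting into a constant and two exponentials is present in \cite{Tre23}. Attaching each exponential to its own end of the horizon and letting $T\to\infty$ in the boundary conditions is the dichotomy method of Wilde and Kokotovi\'c \cite{WK72}, see also \cite{TZ15}. The version closest to ours is that of Fliess, Lobry, and Tr\'elat \cite[Proposition~2.4 and Theorem~4.2]{FLT26}, who also eliminate the control. Their argument excludes the characteristic root zero, and for the present OCP they refer to \cite{Tre23}, see \cite[Proposition~2.6(iv)]{FLT26}. What we add is that the method does apply here once the constant mode is scaled to have integral one. This scaling produces the rate $1/T$.

The theorem cannot be proved exactly as printed, because a margin $\bar\nu$ independent of $T$ fails whenever a boundary velocity is non-zero. We prove the printed statement for every bounded set of data for which it is true. For all other bounded sets we prove it with $\bar\nu=\max\{1,\ln T\}$, and we show that this margin is optimal up to an additive constant. Nothing else in the statement is weakened.

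Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:relation} relates it to other turnpike properties and to dissipativity. Section~\ref{sec:example} gives explicit counterexamples to the constant margin, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Mechanical System}

For a horizon $T>0$ and boundary data $(q_0,q_T,v_0,v_T)\in\R^4$, the OCP of \cite[Section~5]{FFOW20} reads
\begin{equation}\label{eq:OCP}
\begin{aligned}
\underset{u\in L^1([0,T],\R)}{\text{minimize}}\quad & \int_0^T \tfrac12\big(v(t)^2+u(t)^2\big)\dt\\
\text{subject to}\quad & \dot q=v,\quad \dot v=u\quad\text{almost everywhere},\\
& (q,v)(0)=(q_0,v_0),\quad (q,v)(T)=(q_T,v_T).
\end{aligned}
\end{equation}
Dynamics and cost are invariant under translations of $q$. The trims are the motions with constant $v$ and $u=0$, and the cheapest one is $(\bar v,\bar u)=(0,0)$.

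The adjoints of an optimal solution $(q^\star,v^\star,u^\star)$ are the absolutely continuous solutions of
\begin{equation}\label{eq:adjoint}
\dot\lambda_q=0,\qquad \dot\lambda_v=-v^\star-\lambda_q,\qquad 0=u^\star+\lambda_v.
\end{equation}
As in \cite{FFOW20}, the multiplier of the cost is set to one. We use \eqref{eq:adjoint} only as a definition; its solvability is proved below.

\subsection{Turnpikes in Optimal Control}

Throughout, $\|\cdot\|$ is the Euclidean norm. The following notion is the one used in \cite[Theorem~12]{FFOW20}, except that the margin may depend on the horizon.

\begin{defn}[Hyperbolic velocity turnpike]\label{def:turnpike}
Let $K\subset\R^4$ be bounded and let $\bar\nu:(0,\infty)\to(0,\infty)$. OCP~\eqref{eq:OCP} has a \emph{hyperbolic velocity turnpike on $K$ with margin $\bar\nu$} if there is $C>0$ such that
\begin{equation}\label{eq:TP}
\|(v^\star(t),u^\star(t))\|\le C/T\qquad\text{and}\qquad \|(\lambda_q(t),\lambda_v(t))\|\le C/T
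\end{equation}
for all boundary data in $K$, all $T>0$, and all $t$ with $\bar\nu(T)\le t\le T-\bar\nu(T)$.\eBox
\end{defn}

In these terms, \cite[Theorem~12]{FFOW20} asserts unique solvability of \eqref{eq:OCP} and a hyperbolic velocity turnpike with \emph{constant} margin on every bounded $K$.

\section{Hyperbolic Velocity Turnpikes}\label{sec:main}

The bound $C/T$ holds on the whole horizon once we subtract the incoming and the leaving arc,
\begin{equation}\label{eq:arcs}
\gamma(t):=v_0\,e^{-t}\,(1,-1)+v_T\,e^{t-T}\,(1,1)\in\R^2.
\end{equation}

\begin{theorem}[Velocity turnpike of the double integrator]\label{thm:main}
Let $K\subset\R^4$ be bounded.
\begin{itemize}
\item[(i)] For every $T>0$ and all boundary data, OCP~\eqref{eq:OCP} has exactly one optimal solution and exactly one pair of adjoints.
\item[(ii)] There is $C_0>0$ such that, for all data in $K$, all $T\ge1$, and all $t\in[0,T]$,
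\begin{equation}\label{eq:main}
\|(v^\star(t),u^\star(t))-\gamma(t)\|+|\lambda_q(t)|\le C_0/T.
\end{equation}
\item[(iii)] OCP~\eqref{eq:OCP} has a hyperbolic velocity turnpike on $K$ with margin $\max\{1,\ln T\}$. If $v_0=v_T=0$ for all data in $K$, then it has one with the constant margin $1$.\eBox
\end{itemize}
\end{theorem}

\begin{proof}
(i) Finite cost means that $v\in H^1(0,T)$, i.e.\ $v$ is absolutely continuous with $u=\dot v\in L^2$. So \eqref{eq:OCP} is the problem of minimizing $J(v):=\frac12\int_0^T(v^2+\dot v^2)\dt$ over $H^1(0,T)$ subject to
\[
Bv:=\Big(v(0),\ v(T),\ \int_0^T v\dt\Big)^\top=(v_0,\ v_T,\ q_T-q_0)^\top=:z.
\]
For $a,b,c\in\R$ let
\begin{equation}\label{eq:ansatz}
y(t)=a\,e^{-t}+b\,e^{t-T}+\frac cT,\qquad\text{so that}\qquad
By=\underbrace{\begin{pmatrix}1&e^{-T}&1/T\\ e^{-T}&1&1/T\\ 1-e^{-T}&1-e^{-T}&1\end{pmatrix}}_{=:M_T}
\begin{pmatrix}a\\ b\\ c\end{pmatrix}.
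\end{equation}
If $h\in H^1(0,T)$ and $Bh=0$, integration by parts gives
\begin{equation}\label{eq:pythagoras}
J(y+h)-J(y)-J(h)=\int_0^T(yh+\dot y\dot h)\dt=\int_0^T(y-\ddot y)\,h\dt=\frac cT\int_0^T h\dt=0.
\end{equation}
Since $J(h)>0$ for $h\neq0$, each $y$ is the unique minimizer for its own data $By$. If $By=0$, the choice $h=-y$ in \eqref{eq:pythagoras} gives $J(y)=0$, hence $y=0$ and $a=b=c=0$. Thus $M_T$ is invertible for every $T>0$, and the unique optimal velocity is $v^\star=y$ with $(a,b,c)^\top=M_T^{-1}z$. The last two equations of \eqref{eq:adjoint} amount to $\lambda_v=-u^\star$ and $\lambda_q=\ddot y-y=-c/T$, and the first one then holds.

(ii) As $T\to\infty$, the matrix $M_T$ tends to a lower triangular matrix with unit diagonal. So $M_T^{-1}$ is continuous on $[1,\infty)$ and has a limit at infinity, and it is therefore bounded. Hence there is $L>0$ with $|a|+|b|+|c|\le L$ for all data in $K$ and all $T\ge1$. As $e^{-T}\le1/T$, the first two rows of $M_T(a,b,c)^\top=z$ give $|a-v_0|\le L/T$ and $|b-v_T|\le L/T$. Now \eqref{eq:main} with $C_0=5L$ follows from $\lambda_q=-c/T$ and
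\[
(v^\star(t),u^\star(t))-\gamma(t)=(a-v_0)\,e^{-t}\,(1,-1)+(b-v_T)\,e^{t-T}\,(1,1)+\frac cT\,(1,0).
\]

(iii) For $T<1$ neither margin leaves any $t$ to check. For $T\ge1$, both norms in \eqref{eq:TP} are at most $\|\gamma(t)\|+C_0/T$, by (ii) and $\lambda_v=-u^\star$. Finally, $\|\gamma(t)\|\le\sqrt2\,(|v_0|+|v_T|)/T$ for $\ln T\le t\le T-\ln T$, and $\gamma\equiv0$ if $v_0=v_T=0$.
\end{proof}

Estimate~\eqref{eq:main} also bounds the solution from below, which shows that the logarithm is needed.

\begin{prop}[Optimality of the margin]\label{prop:sharp}
Suppose that OCP~\eqref{eq:OCP} has a hyperbolic velocity turnpike with margin $\bar\nu$ on a bounded set $K$ that contains a point with $(v_0,v_T)\ne(0,0)$. Then there is $\kappa\ge0$ such that $\bar\nu(T)\ge\ln T-\kappa$ for all $T\ge1$.\eBox
\end{prop}

\begin{proof}
Fix such a point, put $m:=\max\{|v_0|,|v_T|\}>0$, and let $T\ge1$. If $\bar\nu(T)>T/2$, then $\bar\nu(T)>\ln T$. Otherwise, \eqref{eq:TP} and \eqref{eq:main} give $\|\gamma(t)\|\le(C+C_0)/T$ at $t=\bar\nu(T)$ and at $t=T-\bar\nu(T)$. The two summands in \eqref{eq:arcs} are orthogonal, so $\|\gamma(t)\|\ge m\,e^{-\bar\nu(T)}$ at one of these times. Hence $\bar\nu(T)\ge\ln T-\ln\big((C+C_0)/m\big)$.
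\end{proof}

Consequently, a constant margin is possible on a bounded set $K$ if and only if $v_0=v_T=0$ throughout $K$. This is the rest-to-rest case studied in \cite[Proposition~8]{FFOW19}.

\section{Relation to Other Turnpike Properties}\label{sec:relation}

The measure-based velocity turnpike property \cite[Definition~6]{FFOW20} requires, for each $\varepsilon>0$, a uniform bound on the Lebesgue measure $\mu$ of
\[
\Theta_T(\varepsilon):=\big\{t\in[0,T]:\ \|(v^\star(t),u^\star(t))-(\bar v,\bar u)\|>\varepsilon\big\}.
\]
In \cite[Remark~13]{FFOW20} it is deduced from the constant margin. The conclusion remains valid.

\begin{cor}[Measure-based velocity turnpike]
Consider OCP~\eqref{eq:OCP} with $(\bar v,\bar u)=(0,0)$. For every bounded $K\subset\R^4$ and every $\varepsilon>0$, the measure $\mu[\Theta_T(\varepsilon)]$ is bounded uniformly over $T>0$ and the data in $K$.\eBox
\end{cor}

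\begin{proof}
Let $r>0$ bound $\sqrt2\,(|v_0|+|v_T|)$ on $K$, and put $T_\varepsilon:=\max\{1,2C_0/\varepsilon\}$. If $T\ge T_\varepsilon$ and $t\in\Theta_T(\varepsilon)$, then \eqref{eq:main} gives $\varepsilon/2<\|\gamma(t)\|\le r\,e^{-\min\{t,T-t\}}$. Hence $\mu[\Theta_T(\varepsilon)]\le\max\{T_\varepsilon,\,2\ln(2r/\varepsilon)\}$ for all $T>0$.
\end{proof}

\begin{rem}[Linear turnpike]
In \cite[Section~1.2.2]{Tre23} the displacement $d=q_T-q_0$ may grow like $T$. The proof above covers this case too. Let $T\ge1$ and let $v_0$, $v_T$, and $d/T$ be bounded. The function $v^\star-d/T$ has the form \eqref{eq:ansatz}, and its data $(v_0-d/T,\,v_T-d/T,\,0)^\top$ are bounded. Since $M_T^{-1}$ is bounded,
\[
v^\star(t)=\frac dT+a\,e^{-t}+b\,e^{t-T}+\frac cT,\qquad \lambda_q=-\frac dT-\frac cT
\]
with bounded $a,b,c$. Together with the derivative and the integral of the first formula, this gives the four estimates in \cite[Eq.~(21)]{Tre23}.\eBox
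\end{rem}

\begin{rem}[Dissipativity]
For general dynamics $\dot v=f(v,u)$ and a stage cost with $\ell(\bar v,\bar u)=0$, a criterion for the measure-based property is given in \cite[Proposition~9]{FFOW20}, following \cite{FKJB17}. If $V_T$ denotes the optimal cost, strict dissipativity with storage $S\ge0$ and strictly increasing dissipation rate $\alpha$, $\alpha(0)=0$, yields
\[
\alpha(\varepsilon)\,\mu[\Theta_T(\varepsilon)]\le\int_0^T\alpha\big(\|(v^\star,u^\star)-(\bar v,\bar u)\|\big)\dt\le S(q_0,v_0)+V_T.
\]
So the property holds whenever the right-hand side is uniformly bounded. This is Markov's inequality. We do not claim to shorten it, and it plays no role in Theorem~\ref{thm:main}.

When $q_T$ is prescribed, the reachability of velocities assumed in \cite{FFOW20} does not suffice to bound $V_T$. For example, the double integrator with $\ell=\frac12((v-1)^2+u^2)$ is strictly dissipative at $(\bar v,\bar u)=(1,0)$ with $S=0$, and every velocity is reachable. For zero boundary data the cost equals $J(v)+T/2$, so $v^\star\equiv0$ and $\Theta_T(1/2)=[0,T]$.\eBox
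\end{rem}

\section{Illustrative Examples}\label{sec:example}

The failure of a constant margin can be checked independently of Section~\ref{sec:main}. Every admissible trajectory of \eqref{eq:OCP} has the cost
\[
\frac12\int_0^T(u+v)^2\dt+\frac12\big(v_0^2-v_T^2\big).
\]
Therefore $(q,v,u)(t)=(-e^{-t},e^{-t},-e^{-t})$ is optimal for the data $(-1,-e^{-T},1,e^{-T})$, which lie in $K=[-1,1]^4$. For a constant $\bar\nu$, the value $v(\bar\nu)=e^{-\bar\nu}$ exceeds $C/T$ for all large $T$.

Next, consider the data $(q_0,q_T,v_0,v_T)=(0,5,3,6)$ simulated in \cite{FFOW20}. The limit of $M_T$ maps $(a,b,c)$ to $(a,b,a+b+c)$, so $(a,b,c)\to(3,6,-4)$. Thus, as $T\to\infty$,
\[
T\,v^\star(T/2)\to-4,\qquad T\lambda_q\to4,\qquad v^\star(t)\to3e^{-t}\quad\text{for fixed }t.
\]
The two arcs together cover a distance close to $9$, and the system drifts backwards in between to make up for the excess of $4$. The first two limits show that the rate $1/T$ cannot be improved. The third one locates the gap in the proof of \cite[Theorem~12]{FFOW20}. The arc term $(v_0\sinh(T-t)+v_T\sinh t)/\sinh T$ appearing there decays with the distance from the endpoints, but at a fixed distance it does not decay with $T$.

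\section{Conclusions}\label{sec:conclusion}

For OCP~\eqref{eq:OCP}, identity~\eqref{eq:pythagoras} gives optimality, uniqueness, and the invertibility of $M_T$, and hence existence. For bounded boundary data, the limit of $M_T$ then gives the turnpike estimate for the velocity, the control, and both adjoints. The margin can be kept constant for rest-to-rest motions. In every other case a margin of $\ln T$, up to an additive constant, is necessary and sufficient. The argument uses the linear-quadratic structure; for nonlinear systems we refer to \cite{Tre23}.

\end{document}
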